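# Approximation of Functions of Few Variables in High Dimensions: the Price of the Error Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\in C([0,1]^N)$ be within an unknown distance $\epsilon$ of a smooth function of $\ell$ unknown coordinates. Wojtaszczyk recovered $f$ from $e^{O(\ell)}v^\ell\ln N$ non-adaptive point values, with error $O(\epsilon)$ plus the error of an $\ell$-dimensional scheme on a lattice with $v$ points per axis. We show that for $v\ge(4\ell)^{12\ell}$ it is enough to use $\ell^{O(1)}v^\ell(1+\ln N/\ln v)$ values, whatever the size of $\epsilon$. For multilinear interpolation our constant in front of $\epsilon$ is 6, and it drops to 4 if we use $(3\sqrt3/4)^\ell$ times as many points. For deterministic non-adaptive recovery on the lattice, with $v$ as above and $N\ge2\ell$, we prove that the first count is optimal up to a factor polynomial in $\ell$, that every constant below 6 requires $c\ell^{-1/2}(3\sqrt3/4)^\ell v^\ell$ values, and that every constant below 4 requires $v^{2\ell}$ values. We also give a decoder, with a larger error constant, whose running time is almost linear in $N$.

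## 1 Introduction

When $N$ is large, smoothness alone does not allow one to recover a function on $[0,1]^N$ from a reasonable number of point values. One remedy is to assume that only a few coordinates matter. DeVore, Petrova and Wojtaszczyk [7] studied continuous functions $f$ such that
$$|f(x)-g(x_{j_1},\dots,x_{j_\ell})|\le\epsilon\qquad\text{for all }x\in[0,1]^N, \tag{1.1}$$
where $g$, $\epsilon$ and the distinct indices $j_1,\dots,j_\ell$ are unknown. The function $g$ lies in a class $\mathcal A^s$. This means that a fixed linear scheme of norm at most $C_0$ recovers $g$ with error $|g|_{\mathcal A^s}h^s$ from the lattice of spacing $h=1/L$. That lattice has $v^\ell$ points, where $v=L+1$.

The main theorem of Wojtaszczyk [15, Theorem 5.3] gives a non-adaptive algorithm with
$$\text{error }\ (13C_0+1)\epsilon+|g|_{\mathcal A^s}h^s\qquad\text{from}\qquad 2\tbinom{2\ell}{\ell}\ell e^\ell\,v^\ell\ln N\ \text{ points}.$$
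The same paper asks for lower bounds and for an algorithm which avoids its search through all $\ell$-element sets of variables. Later work treats randomized methods [14] and functions with additional structure [10]. For Boolean functions and $\epsilon=0$ see [5, 2]. We know of no published improvement of the above bound in the setting (1.1).

Put
$$n_0=v^\ell\Big(1+\frac{\ln N}{\ln v}\Big),\qquad v_0=(4\ell)^{12\ell},\qquad \beta=\frac{3\sqrt3}{4}=1.299\ldots$$
For $v\ge v_0$ we obtain (Theorem 5.1)
$$\text{error }\ (6C_0+1)\epsilon+|g|_{\mathcal A^s}h^s\qquad\text{from}\qquad C\ell^{22}n_0\ \text{ points}.$$
So the exponential factor disappears, $\ln N$ is divided by $\ln v$, and the error constant decreases. No smallness of $\epsilon$ is assumed. With $C\ell^{22}\beta^\ell n_0$ points the constant becomes $4C_0+1$, and with $4^\ell$ in place of $\beta^\ell$ this holds for every $v\geq2$. For multilinear interpolation the two constants improve to 6 and 4.

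The numbers 4, 6 and $\beta$ are intrinsic to the underlying lattice problem. Let $n(\kappa)$ be the least number of non-adaptive values from which every function on the $N$-dimensional lattice can be recovered, deterministically, within $\kappa$ times its distance from the functions of $\ell$ variables. For $v\ge v_0$ and $N\ge2\ell$, Theorem 4.2 gives the following bounds.

| Error constant | Lower bound for $n(\kappa)$ | Upper bound for $n(\kappa)$ |
|---|---|---|
| $\kappa<4$ | $v^{2\ell}$ | |
| $4\le\kappa<6$ | $c\max\{n_0,\ \ell^{-1/2}\beta^\ell v^\ell\}$ | $C\ell^{22}\beta^\ell n_0$ |
| $\kappa\ge6$ | $n_0/8$ | $C\ell^{22}n_0$ |

Up to a factor polynomial in $\ell$, the last row is sharp for all $N\ge 2\ell$ and the middle row is sharp when $N\le v^{\ell^{O(1)}}$. Weaker lower bounds, valid for arbitrary points of the cube, are in Proposition 5.3.

A saving of $\ln v$ is known for covering arrays, the $\ell$-projection sets of [15]; see [4, 6]. Covering alone does not give stability with respect to $\epsilon$. For that we need certain bipartite graphs, whose connectivity was studied by Damaschke [5], to have bounded diameter, even when their average degree is bounded. Our main tool for this is Proposition 2.1. It uses polynomial orthogonal arrays [3] and Behrend's convexity argument [1]. It was suggested by graphs with many large induced matchings [9] and by catalytic protocols [12], which compute in memory that already holds other data. Reducing the number of variables by hashing is standard [7, 2].

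Section 2 constructs the points and Section 3 describes the approximation scheme. Section 4 treats the lattice problem. Section 5 contains the main theorem and the fast decoder, and Section 6 lists what remains open.

### 1.1 Notation

Throughout, $1\le\ell<N$, $[R]=\{1,\dots,R\}$ and $\mathcal L=\{0,h,2h,\dots,1\}$. An $\ell$-set is a set with $\ell$ elements. We write $x|A$ for the restriction of a point $x$ to the coordinates in $A$, and $\|\phi\|_X=\sup_X|\phi|$. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $C(\ell)$ depends only on $\ell$.

The coefficient of $Y^t$ in a polynomial $u$ is $[u]_t$. A field of degree $k$ over $\mathbb F_p$ is always realized as $\mathbb F_p[Y]$ modulo an irreducible polynomial, and its elements are identified with polynomials of degree $<k$. Thus $[\,\cdot\,]_t$ is an $\mathbb F_p$-linear functional on the field.

## 2 Combinatorial background

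Let $\Sigma$ be a finite alphabet and let $K\geq2$ be even.

**Chain property of order $K$.** *A set $X\subset\Sigma^N$ has this property if for all $\ell$-sets $A,B\subset[N]$ and every $x\in\Sigma^N$ there are $P_1,\dots,P_{K-1}\in X$ such that, with $P_0=P_K=x$, the points $P_i$ and $P_{i+1}$ agree on $A$ for even $i$ and on $B$ for odd $i$.*

We call $P_1,\dots,P_{K-1}$ a *chain* for $(A,B,x)$. Such alternating paths are classical in approximation by sums of functions [8]. Points may repeat, so order 4 implies order 6. Since $P_1|A=x|A$, every pattern on every $\ell$-set occurs in $X$. The property is preserved when $\Sigma$ is mapped onto another alphabet.

We use the estimate $|\sum_{p\le x}\ln p-x|<x/(2\ln x)$ for $x\ge563$, where the sum is over primes [13, Theorem 4]. It implies the following.

**(P)** If $x\ge563$, then $(x,2x]$ contains at least $x/(2\ln 2x)$ primes. If also $\ln x\ge2\ell$, then $(x,(1+1/\ell)x]$ contains a prime.

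A *labelled array* with $M$ columns, $w$ letters and $r$ labels is a family of *rows* $(y,\lambda)\in[w]^M\times[r]^M$ with the following property. For all disjoint $A,B\subset[M]$ with $\#A=\ell$ and $\#B\le\ell$, and every $a\in[w]^A$, some row satisfies
$$y|A=a\qquad\text{and}\qquad\lambda_i\ne\lambda_j\quad\text{for all }i\in A,\ j\in B. \tag{2.1}$$
At least $w^\ell$ rows are needed. We come close to this with few labels and polynomially many columns, by computing the labels from the data which also produce the letters.

**Proposition 2.1.** *There is an absolute constant $C_*$ such that, if $\ln M\ge C_*\ell^{12}$ and $w=M^{36\ell}$, then there is a labelled array with $M$ columns, $w$ letters, at most $2\ell^2$ labels and at most $110\ell^6w^\ell$ rows.*

*Proof.* **Parameters.** Let $b=\lfloor(\ln M)^{1/4}\rfloor$ and let $r$ be a prime with $\ell^2<r\le2\ell^2$. Let $d$ and $d'$ be the least integers with $b^d\ge M$ and $r^{d'}\ge M$. If $C_*$ is large, then
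$$b\ge563,\qquad 2d\le b^4,\qquad 8\ell^2\ln r\le b,$$
and by (P) there is a set $\Pi$ of $10\ell^2$ primes in $(b,2b]$.

**Two coefficient computations.** Give the columns $j\in[M]$ distinct vectors $(c_{j,0},\dots,c_{j,d-1})\in\{0,\dots,b-1\}^d$ and put
$$\alpha_j=\sum_{t=0}^{d-1}c_{j,t}\,(Y^t+Y^{2d-1-t})\in\mathbb Z[Y],\qquad D=\ell(2d-1).$$
For an $\ell$-set $A$ and $j\notin A$, the polynomial $W=\prod_{i\in A}(\alpha_j-\alpha_i)$ is nonzero, has degree at most $D$, and satisfies $[W]_t=[W]_{D-t}$. The absolute values of its coefficients sum to at most $(2db)^\ell\le b^{5\ell}$. Hence
$$\nu(A,j):=[W^2]_D=\sum_t[W]_t^2\in\{1,\dots,b^{10\ell}\}. \tag{2.2}$$

Next put $E=8\ell^2b^3$ and $e(z)=z+2\ell bz^2$ for integers $0\le z<2b$. Then $\ell e(z)<E$. If $z,z_1,\dots,z_\ell$ lie in this range and no $z_i$ equals $z$, then
$$\Big[\prod_{i=1}^\ell\big(Y^{e(z)}-Y^{e(z_i)}\big)\Big]_{\ell e(z)}=1. \tag{2.3}$$
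Indeed, suppose that $\sum_{i\in I}(e(z_i)-e(z))=0$ for some $I\subset[\ell]$. Since $|\sum_I(z_i-z)|<2\ell b$, both $\sum_I(z_i-z)$ and $\sum_I(z_i^2-z^2)$ vanish. So $\sum_I(z_i-z)^2=0$, and $I$ is empty.

**The rows.** Fix $p\in\Pi$. Let $\mathbb K_1$ be the field of degree $4\ell d$ over $\mathbb F_p$, and $\mathbb K_2$ the field of degree $\ell(E+d')$ over $\mathbb F_r$. The $\alpha_j$ are distinct as elements of $\mathbb K_1$, because $p>b$. From $p\le b^2$, $b^d\le M^2$, $r^{d'}\le M^2$ and $r^E\le \exp(b^4)\le M$ we get
$$w_p:=(\#\mathbb K_1)^2\,\#\mathbb K_2\le M^{35\ell}.$$
By (P) there is a prime $q_p$ with $M\le w/w_p\le q_p\le(1+1/\ell)w/w_p$. Put $\Gamma_p=\mathbb K_1^2\times\mathbb K_2\times\mathbb F_{q_p}$ and fix a map of $\Gamma_p$ onto $[w]$. Fix also distinct polynomials $\pi_1,\dots,\pi_M\in\mathbb F_r[Y]$ of degree $<d'$.

There is one row for each $p\in\Pi$ and each choice of

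- $S_1\in\mathbb K_1[X]$ of degree $\le2\ell$, whose coefficient of $X^{2\ell}$ lies in $\{0,1,\dots,\ell^2\}\subset\mathbb F_p$;
- $S_2\in\mathbb K_2[X]$ of degree $\le\ell$;
- $S_3\in\mathbb F_{q_p}[X]$ of degree $<\ell$.

For $j\in[M]$ define successively
$$z_j=[S_1(\alpha_j)]_D\in\{0,\dots,p-1\},\qquad\gamma_j=Y^{e(z_j)}+Y^E\pi_j\in\mathbb K_2,\qquad\lambda_j=[S_2(\gamma_j)]_{\ell e(z_j)}\in\mathbb F_r.$$
The label of column $j$ is $\lambda_j$. Its letter is the image in $[w]$ of
$$\big(S_1(\alpha_j),\,S_1'(\alpha_j),\,S_2(\gamma_j),\,S_3(j)\big)\in\Gamma_p.$$
The number of rows is $\sum_{p\in\Pi}(\ell^2+1)\,r\,(\#\Gamma_p)^\ell\le110\ell^6w^\ell$.

**Verification of (2.1).** Let $A,B,a$ be given. By (2.2), the positive integer $\prod_{j\in B}\nu(A,j)$ is at most $b^{10\ell^2}$. So some $p\in\Pi$ does not divide it. Take this $p$ and lift $a$ to $\Gamma_p^A$.

Hermite interpolation gives a polynomial $S_1^0$ of degree $<2\ell$ with the required values and derivatives at $\alpha_i$, $i\in A$. The polynomials
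$$S_1=S_1^0+\tau\prod_{i\in A}(X-\alpha_i)^2,\qquad\tau=0,\dots,\ell^2,$$
all have these values and derivatives. In particular $z_i$ does not depend on $\tau$ for $i\in A$. For $j\in B$, the polynomial $W^2$ in (2.2) has degree $<4\ell d$, so
$$z_j\equiv[S_1^0(\alpha_j)]_D+\tau\,\nu(A,j)\pmod p.$$
Each pair $(i,j)\in A\times B$ therefore has $z_i=z_j$ for at most one $\tau$. Fix a $\tau$ for which this happens for no pair.

Now the $\gamma_j$ are fixed, and they are distinct because the $\pi_j$ are. Let $S_2^0$ of degree $<\ell$ take the required values at $\gamma_i$, $i\in A$, and consider
$$S_2=S_2^0+\sigma\prod_{i\in A}(X-\gamma_i),\qquad\sigma\in\mathbb F_r.$$
For $j\in B$, the polynomial $\prod_{i\in A}(\gamma_j-\gamma_i)$ has degree $<\ell(E+d')$. It is congruent modulo $Y^E$ to $\prod_{i\in A}(Y^{e(z_j)}-Y^{e(z_i)})$. By (2.3),
$$\lambda_j=[S_2^0(\gamma_j)]_{\ell e(z_j)}+\sigma\qquad(j\in B),$$
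while the labels on $A$ do not depend on $\sigma$. As $r>\ell^2$, some $\sigma$ makes all labels on $B$ different from all labels on $A$. Finally, choose $S_3$ by interpolation. ∎

We shall colour the labels with two colours. Let $H$ be the binary entropy function. For $K\in\{4,6\}$ put $\theta=(K-2)/4$ and $\beta_K=4^{1-H(\theta/2)}$, so that $\beta_4=\beta$ and $\beta_6=1$.

**Lemma 2.2.** *Let $K\in\{4,6\}$ and $r\le2^{10}\ell^6$. There is a family $\mathcal X$ of at most $C\ell^4\beta_K^\ell$ maps $\chi:[r]\to\{0,1\}$ with the following property. If $1\le u\le\ell$ and the sequences $\lambda,\lambda'\in[r]^u$ have no common value, then for some $\chi\in\mathcal X$*
$$\#\{i:\chi(\lambda_i)=1\}+\#\{i:\chi(\lambda'_i)=0\}<\theta u. \tag{2.4}$$

*Proof.* Let the two sequences take $t\le2u$ distinct values in all, and let $\chi$ be uniformly random. Call a value *wrong* if its occurrences are counted in (2.4). The wrong values form a uniformly random subset of the $t$ values.

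Put $k=\lceil\theta t/2\rceil-1$, so that $\theta t/2-1\le k\le\theta(t-1)/2$. Given that exactly $k$ values are wrong, the left side of (2.4) has mean $2uk/t\le\theta u(1-1/t)$. By Markov's inequality, (2.4) then holds with probability at least $1/t$.

Concavity of $H$ gives $tH(k/t)\ge(2k/\theta)H(\theta/2)\ge tH(\theta/2)-4$. Hence (2.4) holds with probability at least
$$\frac1t\binom tk2^{-t}\ge\frac{2^{tH(k/t)-t}}{t(t+1)}\ge\frac{\beta_K^{-\ell}}{96\ell^2}.$$
There are at most $(r+1)^{2\ell}$ pairs of sequences. So $\lceil192\ell^3\beta_K^\ell\ln(r+1)\rceil$ independent maps serve all pairs with positive probability. ∎

**Proposition 2.3.** *Let $K\in\{4,6\}$, $M\ge2\ell$ and $\mu\ge1$. Suppose there is a labelled array with $M$ columns, $w$ letters, $r\le2^{10}\ell^6$ labels and at most $\mu w^\ell$ rows. Let $q\ge(4Mw)^{2\ell}$ be prime and let $\Sigma=[w]\times\mathbb F_q$. Then some subset of $\Sigma^M$ with at most $C\ell^5\mu\beta_K^\ell(wq)^\ell$ elements has the chain property of order $K$.*

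*Proof.* Take any row $(y,\lambda)$, any $\chi\in\mathcal X$, any $k\in\{0,\dots,\ell\}$, and any $U_0,U_1\in\mathbb F_q[X]$ with $\deg U_0<k$ and $\deg U_1<\ell-k$. (Degree $<0$ means the zero polynomial.) Call $\chi(\lambda_j)$ the colour of column $j$, and form the point with coordinates
$$\big(y_j,\ U_{\chi(\lambda_j)}(j)\big),\qquad j\in[M].$$
There are at most $\mu(\ell+1)\,\#\mathcal X\,(wq)^\ell$ such *main points*. We shall add at most $(wq)^\ell$ further points.

Let $A\ne B$ be $\ell$-sets, let $u=\#(A\setminus B)$, and let $a\in\Sigma^A$. Choose a row whose letters on $A$ are the first components of $a$, and whose labels on $B\setminus A$ differ from those on $A$. By Lemma 2.2 we can choose $\chi$ so that
$$\delta:=\#\{i\in A\setminus B\text{ of colour }1\}+\#\{j\in B\setminus A\text{ of colour }0\}\le\lceil\theta u\rceil-1.$$
Let $k$ be the number of columns of colour 0 in $A$. Interpolating separately on the two colour classes of $A$, we obtain a main point $P(A,B,a)$ which equals $a$ on $A$.

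For $\xi\in\Sigma^{A\cap B}$, let $Z(A,B,\xi)$ be the set of restrictions $P(A,B,a)|B$, where $a$ runs over the extensions of $\xi$. We claim that
$$\#Z(A,B,\xi)\le(4w)^\ell q^{\lceil\theta u\rceil-1}. \tag{2.5}$$
There are at most $4^\ell$ colourings of $A\cup B$, and $w^\ell$ choices of first components on $B$. Fix these. The polynomial $U_1$ is determined by its values on the columns of colour 1 in $A$, and $\xi$ prescribes those in $A\cap B$. So the second components on $B$ are determined by $\delta$ field elements: the values on the columns of colour 1 in $A\setminus B$ and of colour 0 in $B\setminus A$. This proves (2.5).

*The case $K=4$.* For all $A\neq B$ and $\xi$, and all $b'\in Z(A,B,\xi)$ and $a'\in Z(B,A,\xi)$, add one point equal to $a'$ on $A$ and to $b'$ on $B$. Since $2(\lceil u/2\rceil-1)\le u-1$, each of the at most $M^{2\ell}$ pairs $(A,B)$ contributes at most
$$(wq)^{\ell-u}(4w)^{2\ell}q^{u-1}\le M^{-2\ell}(wq)^\ell \tag{2.6}$$
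points. Given $x$, take $P_1=P(A,B,x|A)$ and $P_3=P(B,A,x|B)$. Let $P_2$ be the added point which agrees with $P_1$ on $B$ and with $P_3$ on $A$. This is a chain.

*The case $K=6$.* Fix a letter $o\in\Sigma$. For all $A\neq B$ and $\xi$, extend $\xi$ and each element of $Z(A,B,\xi)$ by the letter $o$, and add the resulting points. By (2.5), the contribution of $(A,B)$ is again bounded by (2.6). Given $x$, take $P_1=P(A,B,x|A)$ and $P_5=P(B,A,x|B)$. Let $P_2,P_3,P_4$ be the extensions by $o$ of $P_1|B$, $x|(A\cap B)$ and $P_5|A$, respectively. This is a chain.

For $A=B$ it is enough to repeat one main point which equals $x$ on $A$. ∎

It remains to pass from $M$ columns to $N$ columns.

**Lemma 2.4.** *Let $M\ge2^{10}\ell^6$, $k=\lceil4\ln N/\ln M\rceil$ and $T=8\ell^3k$. There are maps $\phi_1,\dots,\phi_T:[N]\to[M]$ such that any two distinct indices have the same image under fewer than $k$ of them. In particular, on any set of at most $2\ell$ indices, fewer than $T/4$ of the maps fail to be injective.*

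*Proof.* For independent random maps, a given pair collides at least $k$ times with probability at most
$$\binom TkM^{-k}\le(8e\ell^3/M)^k\le M^{-k/2}\le N^{-2}.$$
A union bound gives the first claim. The second follows from $\binom{2\ell}2k<T/4$. ∎

For $\mathfrak D\subset\mathcal L^M$ we define the set of *base points*
$$\mathfrak B=\{y\circ\phi_t:\ y\in\mathfrak D,\ t\in[T]\}\subset\mathcal L^N. \tag{2.7}$$
If $\mathfrak D$ has the chain property of order $K$, then so has $\mathfrak B$: use a map $\phi_t$ which is injective on $A\cup B$. Put
$$\varrho=\beta_K\ \text{ if }v\ge v_0,\qquad\varrho=4\ \text{ if }2\le v<v_0. \tag{2.8}$$

**Theorem 2.5.** *For $K\in\{4,6\}$ and all $N>\ell$, $v\ge2$, there is a set (2.7) with the chain property of order $K$ such that*
$$\#\mathfrak B\le T\,\#\mathfrak D\le C\ell^{22}\varrho^\ell n_0\qquad\text{and}\qquad M^\ell\le C(\ell)\,v^{1/100}.$$

*Proof.* Let $M_1=\lfloor v^{1/(112\ell^2)}\rfloor$. We distinguish three cases. In each of them the bound on $M^\ell$ is immediate from the choice of $M$.

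(a) *$v\ge v_0$ and $\ln M_1\ge C_*\ell^{12}$.* Take $M=M_1$ and the array of Proposition 2.1. Then $(4Mw)^{2\ell}w\le M^{112\ell^2}\le v$. By (P), choose a prime $q$ between $v/w$ and $(1+1/\ell)v/w$. Apply Proposition 2.3 and map $\Sigma$ onto $\mathcal L$. This gives $\#\mathfrak D\le C\ell^{11}\beta_K^\ell v^\ell$. Since $\ln v\le224\ell^2\ln M$, we have $T\le C\ell^5(1+\ln N/\ln v)$.

(b) *$v\ge v_0$ and $\ln M_1<C_*\ell^{12}$.* Take $M=2^{10}\ell^6$. The single row with $\lambda_j=j$ is a labelled array with $w=1$ and $r=M$. As $(4M)^{2\ell}=v_0\le v$, the argument of (a) gives $\#\mathfrak D\le C\ell^5\beta_K^\ell v^\ell$. Here $\ln v\le C\ell^{14}$, so $T\le C\ell^{17}(1+\ln N/\ln v)$.

(c) *$v<v_0$.* Take $M=2^{10}\ell^6$. Draw random points whose coordinates are independent, equal to 0 with probability $1/2$, and otherwise uniform in $\mathcal L$. For $\ell$-sets $A,B$ and $a\in\mathcal L^A$, such a point equals $a$ on $A$ and 0 on $B\setminus A$ with probability at least $(4v)^{-\ell}$. By a union bound, some set $\mathfrak D$ of at most $\lceil\ell(4v)^\ell\ln(M^2v)\rceil$ points meets all these requirements.

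A chain of order 4 consists of points equal to $x$ on $A$, on $A\cap B$ and on $B$ respectively, and to 0 on the rest of $A\cup B$. Here $\ln v\le C\ell^2$, so $\#\mathfrak D\le C\ell^34^\ell v^\ell$ and $T\le C\ell^5(1+\ln N/\ln v)$. ∎

## 3 Approximation background

We keep the framework of [7, 15]. For $L=1,2,\dots$ we are given linear operators $A_h$ from functions on $\mathcal L^\ell$ to $C([0,1]^\ell)$ such that

1. $\|A_h\gamma\|_{[0,1]^\ell}\le C_0\|\gamma\|_{\mathcal L^\ell}$;
2. if $\gamma$ does not depend on some variable, then neither does $A_h\gamma$;
3. $A_h$ reproduces constants;
4. $A_h$ commutes with permutations of the variables.

The class $\mathcal A^s$ consists of those $g\in C([0,1]^\ell)$ for which
$$|g|_{\mathcal A^s}=\sup_hh^{-s}\|g-A_h(g|\mathcal L^\ell)\|_{[0,1]^\ell}<\infty.$$
The basic example is piecewise multilinear interpolation, where $C_0=1$.

Let $\mathcal G$ be the set of real functions on $\mathcal L^N$ which depend on at most $\ell$ variables. If $G(x)=\gamma(x|J)$ for an $\ell$-set $J$, we put $\mathcal EG(x)=(A_h\gamma)(x|J)$ for $x\in[0,1]^N$. By properties 2 and 4, this depends neither on the choice of $J$ nor on its ordering. If $G$ and $G'$ depend only on the variables of a common $\ell$-set, then
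$$\|\mathcal EG-\mathcal EG'\|_{[0,1]^N}\le C_0\|G-G'\|_{\mathcal L^N}. \tag{3.1}$$
Put $C_1=K-1$ for multilinear interpolation, and $C_1=KC_0$ for any other scheme.

**Lemma 3.1.** *Let $X\subset\mathcal L^N$ have the chain property of order $K$. Let $G,G'\in\mathcal G$ and $\eta=\|G-G'\|_X$. Then*
$$\|G-G'\|_{\mathcal L^N}\le(K-1)\eta\qquad\text{and}\qquad\|\mathcal EG-\mathcal EG'\|_{[0,1]^N}\le C_1\eta.$$

*Proof.* Let $G$ and $G'$ depend only on the $\ell$-sets $J$ and $J'$ respectively. Along a chain for $(J,J',x)$, cancellation gives
$$(G-G')(x)=\sum_{i=1}^{K-1}(-1)^{i+1}(G-G')(P_i).$$
This proves the first estimate. For multilinear interpolation it also proves the second, because $\mathcal EG-\mathcal EG'$ is then the $N$-variate multilinear interpolant of $G-G'$.

In general, let $x,x'\in\mathcal L^N$ agree on $J\cap J'$. Some lattice point agrees with $x$ on $J$ and with $x'$ on $J'$, so $|G(x)-G'(x')|\le(K-1)\eta$. Choose $P\in X$ with $P|J=x'|J$. Then
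$$|G(x)-G(x')|\le|G(x)-G'(P)|+|G'(P)-G(P)|\le K\eta,$$
and the same bound holds for $G'$.

Thus the values taken by $G$ and $G'$ at points with a given restriction to $J\cap J'$ span an interval of length at most $K\eta$. Its midpoint defines a function $\Phi$ of the variables in $J\cap J'$, which is within $K\eta/2$ of both $G$ and $G'$. Apply (3.1) to the pairs $G,\Phi$ and $G',\Phi$. ∎

## 4 Lattice case

For $F:\mathcal L^N\to\mathbb R$ let $\epsilon(F)=\min_{G\in\mathcal G}\|F-G\|_{\mathcal L^N}$. We say that $X\subset\mathcal L^N$ *admits the constant* $\kappa$ if there is a map $F|X\mapsto\hat F$ such that $\|F-\hat F\|_{\mathcal L^N}\le\kappa\,\epsilon(F)$ for all $F$. The number $n(\kappa)$ is the least cardinality of such a set.

**Lemma 4.1.** *(i) A set with the chain property of order $K$ admits the constant $K$.*

*(ii) If $X$ admits a constant $\kappa<K+2$, then $X$ contains a chain of order $K$ for every $(A,B,x)$ with $A\cap B=\emptyset$.*

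*Proof.* (i) In analogy with McShane's extension formula, put
$$\hat F(x)=\inf_{G\in\mathcal G}\big\{G(x)+(K-1)\|F-G\|_X\big\}.$$
Let $G_0$ attain $\epsilon=\epsilon(F)$. Taking $G=G_0$ gives $\hat F\le G_0+(K-1)\epsilon$. By Lemma 3.1, every $G\in\mathcal G$ satisfies $G\ge G_0-(K-1)(\|F-G\|_X+\epsilon)$. So $\hat F\ge G_0-(K-1)\epsilon$, and $|F-\hat F|\le K\epsilon$.

(ii) Consider the bipartite graph on $\mathcal L^A\sqcup\mathcal L^B$ in which each $P\in X$ joins $P|A$ to $P|B$. If there is no chain, then $x\notin X$ and the distance from $x|A$ to $x|B$ is at least $K+1$, possibly infinite. Put
$$G(y)=2\min\{\operatorname{dist}(x|A,y|A),K+1\},\qquad G'(y)=2\min\{\operatorname{dist}(x|A,y|B),K+1\}.$$
Then $|G-G'|\le2$ on $X$. Let $F=F'=(G+G')/2$ on $X$, and let $F=G-1$ and $F'=G'+1$ off $X$. We have $\epsilon(F),\epsilon(F')\le1$ and $F'(x)-F(x)=2K+4$. The two functions give the same data, so $\kappa\ge K+2$. ∎

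We shall use Kleitman's theorem [11]: if $2k<R$ and any two members of a family of subsets of $[R]$ have symmetric difference of size at most $2k$, then the family has at most $\sum_{i\le k}\binom Ri$ members.

**Theorem 4.2.** *Let $N\ge2\ell$ and $v\ge(4\ell)^{12\ell}$. Then*

*(i) $n(6)\le C\ell^{22}n_0$ and $n(4)\le C\ell^{22}\beta^\ell n_0$;*

*(ii) $n(\kappa)\ge n_0/8$ for every $\kappa$;*

*(iii) $n(\kappa)\ge\beta^\ell v^\ell/(64\sqrt\ell)$ for $\kappa<6$;*

*(iv) $n(\kappa)\ge v^{2\ell}$ for $\kappa<4$.*

*Proof.* Part (i) follows from Theorem 2.5 and Lemma 4.1(i). For (iv), Lemma 4.1(ii) with $K=2$ shows that every pattern on $[2\ell]$ must occur. For the other parts, let $X$ admit the constant $\kappa$ and write $\#X=mv^\ell$.

(ii) Choose a pattern on $[\ell-1]$ such that the set $X'$ of points of $X$ with this pattern has at most $mv$ elements. Functions in $\mathcal G$ are recovered exactly, so distinct ones differ on $X$. Applied to indicator functions, this shows that the sets
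$$\{P\in X':P_j=a\},\qquad\ell\le j\le N,\ a\in\mathcal L,$$
are all distinct. For each $j$ they partition $X'$, so at least half of them have at most $2m$ elements. The number of subsets of $X'$ with at most $2m$ elements is at most $(v/2)^{2m}(1+2/v)^{mv}\le v^{4m}$. Hence $v^{4m}\ge Nv/4\ge\sqrt{Nv}$, which gives (ii).

(iii) We may assume $m\le\beta^\ell$. For $S\subset[2\ell]$ and $P\in X$, let $d_S(P)$ be the number of points of $X$ which agree with $P$ on $S$. Complements are taken in $[2\ell]$. Put
$$\Delta=\Big(\frac{v^\ell}{8m}\Big)^{1/2},\qquad\mathcal F(P)=\{A\subset[2\ell]:\ \#A=\ell,\ d_A(P)\le2m,\ d_{A^c}(P)>\Delta\}.$$

*The families $\mathcal F(P)$ are large on average.* Fix an $\ell$-set $A\subset[2\ell]$ and let $B=A^c$. There are at least $v^{2\ell}/4$ pairs $(a,b)\in\mathcal L^A\times\mathcal L^B$ in which each of the two patterns occurs at most $2m$ times in $X$. By Lemma 4.1(ii), each such pair has a chain $P_1,P_2,P_3$ with $P_1|A=a$ and $P_3|B=b$.

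A given point $P_2$ serves at most $d_A(P_2)d_B(P_2)$ pairs. So the points for which both factors are at most $\Delta$ serve at most $mv^\ell\Delta^2=v^{2\ell}/8$ pairs in total. For every remaining pair, $A\in\mathcal F(P_1)$ or $B\in\mathcal F(P_3)$. A given point serves at most $v^\ell$ pairs as $P_1$, and likewise as $P_3$. Therefore
$$\#\{P:A\in\mathcal F(P)\}+\#\{P:A^c\in\mathcal F(P)\}\ge v^\ell/8. \tag{4.1}$$

Put $\Lambda=32\cdot9^\ell m$. Call $P$ *regular* if
$$d_S(P)\le\Lambda\,v^{\#(S'\setminus S)}\,d_{S'}(P)\qquad\text{for all }S\subset S'\subset[2\ell].$$
A class of points agreeing on $S$ splits into at most $v^{\#(S'\setminus S)}$ classes agreeing on $S'$. So each of these $9^\ell$ conditions fails for at most $\#X/\Lambda$ points, and at most $v^\ell/32$ points are irregular. Removing them from (4.1) and summing over $A$, we get
$$\sum_{P\text{ regular}}\#\mathcal F(P)\ge\binom{2\ell}\ell\frac{v^\ell}{32}\ge\frac{4^\ell v^\ell}{64\sqrt\ell}. \tag{4.2}$$

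*For regular $P$ the family $\mathcal F(P)$ is small.* If $A,A'\in\mathcal F(P)$ and $t=\#(A\cap A')$, then
$$\Delta<d_{A^c}(P)\le d_{A'\setminus A}(P)\le\Lambda v^td_{A'}(P)\le2m\Lambda v^t.$$
Squaring gives $v^{\ell-2t}<2^{15}81^\ell m^5\le2^{15}300^\ell\le v$. Thus $t\ge\ell/2$, and the symmetric difference of $A$ and $A'$ has at most $2\lfloor\ell/2\rfloor$ elements. By Kleitman's theorem,
$$\#\mathcal F(P)\le\sum_{i\le\ell/2}\binom{2\ell}i\le2^{2\ell H(1/4)}=(4/\beta)^\ell.$$
Together with (4.2), this gives $m\ge\beta^\ell/(64\sqrt\ell)$. ∎

## 5 Approximate case

Let $f\in C([0,1]^N)$ satisfy (1.1) with $g\in\mathcal A^s$, and put $J=\{j_1,\dots,j_\ell\}$. Let $G_0\in\mathcal G$ be the restriction of $g(x_{j_1},\dots,x_{j_\ell})$ to $\mathcal L^N$. Then
$$\|f-G_0\|_{\mathcal L^N}\le\epsilon,\qquad\|f-\mathcal EG_0\|_{[0,1]^N}\le\epsilon+|g|_{\mathcal A^s}h^s. \tag{5.1}$$
Fix $K\in\{4,6\}$, evaluate $f$ on the set $\mathfrak B$ of Theorem 2.5, and define
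$$\hat f(x)=\inf_{G\in\mathcal G}\big\{\mathcal EG(x)+C_1\|f-G\|_{\mathfrak B}\big\}. \tag{5.2}$$
This requires no knowledge of $J$, $g$, $s$ or $\epsilon$. Since $C_1>C_0$ and $\|G\|_{\mathfrak B}=\|G\|_{\mathcal L^N}$, the infimum may be restricted to a compact subset of $\mathcal G$ independent of $x$. So $\hat f$ is continuous. Our main result is the following.

**Theorem 5.1.** *Let $K\in\{4,6\}$, $1\le\ell<N$ and $L\ge1$. For every $f\in C([0,1]^N)$ satisfying (1.1) with $g\in\mathcal A^s$ and $\epsilon\ge0$,*
$$\|f-\hat f\|_{[0,1]^N}\le(KC_0+1)\,\epsilon+|g|_{\mathcal A^s}h^s.$$
*For multilinear interpolation, $KC_0+1$ is replaced by $K$. The function $\hat f$ is determined by at most*
$$C\ell^{22}\varrho^\ell(L+1)^\ell\Big(1+\frac{\ln N}{\ln(L+1)}\Big)$$
*non-adaptive point values. If $L+1\ge(4\ell)^{12\ell}$, then $\varrho=1$ for $K=6$ and $\varrho=3\sqrt3/4$ for $K=4$. For smaller $L$ we have $\varrho=4$.*

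*Proof.* The count is given by Theorem 2.5. Taking $G=G_0$ in (5.2) shows that $\hat f\le\mathcal EG_0+C_1\epsilon$. By Lemma 3.1, every $G\in\mathcal G$ satisfies
$$\mathcal EG\ge\mathcal EG_0-C_1(\|f-G\|_{\mathfrak B}+\epsilon),$$
so $\hat f\ge\mathcal EG_0-C_1\epsilon$. By (5.1), the error is at most $(C_1+1)\epsilon+|g|_{\mathcal A^s}h^s$. ∎

Formula (5.2) involves all $\ell$-sets of variables. We now describe a faster way to use the same data. For an $\ell$-set $A\subset[N]$ put
$$\omega(A)=\max\{|f(P)-f(P')|:\ P,P'\in\mathfrak B,\ P|A=P'|A\}.$$
For $\ell$-sets $V\subset[M]$, define $\omega_t(V)$ in the same way from the function $y\mapsto f(y\circ\phi_t)$ on $\mathfrak D$.

1. For each $t\in[T]$, find an $\ell$-set $V_t\subset[M]$ minimizing $\omega_t$.
2. Let $W$ be the set of $j\in[N]$ such that $\phi_t(j)\in V_t$ for at least $T/(2\ell)$ values of $t$. If $\#W<\ell$, enlarge $W$ to an $\ell$-set.
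3. Find an $\ell$-set $\hat A\subset W$ minimizing $\omega$. For each $a\in\mathcal L^{\hat A}$ choose $P_a\in\mathfrak B$ with $P_a|\hat A=a$, and put $\hat G(x)=f(P_{x|\hat A})$.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, the function $\mathcal E\hat G$ depends on at most $\ell$ variables and*
$$\|f-\mathcal E\hat G\|_{[0,1]^N}\le\big((K+1)^2C_0+1\big)\epsilon+|g|_{\mathcal A^s}h^s.$$
*Given $\mathfrak D$, the maps $\phi_t$ and the data, the set $\hat A$ and the $v^\ell$ values of $\hat G$ are computed with $C(\ell)(v^{1/100}n_0+N\ln N)$ arithmetic operations, comparisons and table look-ups.*

*Proof.* Let $\operatorname{osc}(A)$ be the maximum of $|G_0(x)-G_0(x')|$ over lattice points $x,x'$ which agree on $A$. It depends only on $A\cap J$. For every $\ell$-set $A$,
$$\omega(A)\le\operatorname{osc}(A)+2\epsilon,\qquad\operatorname{osc}(A)\le\tfrac K2\big(\omega(A)+2\epsilon\big). \tag{5.3}$$
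The first inequality follows from (5.1). For the second, let $x,x'$ agree on $A$, and choose $P'\in\mathfrak B$ with $P'|J=x'|J$. Some lattice point $z$ agrees with $x$ on $J$ and with $P'$ on $A$. Take a chain $P_1,\dots,P_{K-1}$ for $(J,A,z)$ and append $P_K=P'$. Then
$$G_0(x)-G_0(x')=\sum_{i\text{ odd}}\big(G_0(P_i)-G_0(P_{i+1})\big).$$
Each of the $K/2$ terms involves two base points agreeing on $A$, which proves (5.3).

Suppose that $\phi_t$ is injective on $J$. Then $\omega_t(V_t)\le\omega_t(\phi_t(J))\le2\epsilon$. Apply (5.3) on $\mathcal L^M$, to the set $\mathfrak D$ and the function $y\mapsto G_0(y\circ\phi_t)$. It shows that $J_t=J\cap\phi_t^{-1}(V_t)$ satisfies $\operatorname{osc}(J_t)\le2K\epsilon$.

Fewer than $T/4$ maps fail to be injective on $J$. At most $T/2$ values of $t$ have $\phi_t(j)\in V_t$ for some $j\in J\setminus W$. So there is a $t$ with $\phi_t$ injective on $J$ and $J_t\subset W$. Comparing $\hat A$ with an $\ell$-set between $J_t$ and $W$, we obtain from (5.3)
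$$\omega(\hat A)\le(2K+2)\epsilon,\qquad\operatorname{osc}(\hat A)\le K(K+2)\epsilon.$$

Let $\Phi(x)$ be the midpoint of the range of $G_0$ on the lattice points agreeing with $x$ on $J\cap\hat A$. Then $|G_0-\Phi|\le K(K+2)\epsilon/2$ and $|\hat G-\Phi|\le K(K+2)\epsilon/2+\epsilon$. Two applications of (3.1), together with (5.1), give the error bound.

Next we show that $\#W<4\ell^2$. Otherwise take $4\ell^2$ elements of $W$, and let $m_t$ of them be mapped into $V_t$ by $\phi_t$. Then $\sum_tm_t\ge2\ell T$. On the other hand, $m_t$ is at most $\ell$ plus the number of pairs of these elements which collide under $\phi_t$. By Lemma 2.4, $\sum_tm_t<\ell T+8\ell^4k=2\ell T$, a contradiction.

One value of $\omega_t$ or $\omega$ is found in one pass through the corresponding data, by keeping a maximum and a minimum for each of the $v^\ell$ patterns. So the three steps cost $C(\ell)M^\ell T\#\mathfrak D$, $C(\ell)NT$ and $C(\ell)T\#\mathfrak D$ operations. Now use Theorem 2.5 and $T\le C(\ell)\ln N$. ∎

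Finally we allow arbitrary sample points in the cube.

**Proposition 5.3.** *Let $A_h$ be multilinear interpolation, $0<s\le1$, $\kappa>0$ and $N\ge2\ell$. Suppose that a deterministic non-adaptive algorithm uses $n$ points of $[0,1]^N$ and has error at most $\kappa\epsilon+|g|_{\mathcal A^s}h^s$ whenever (1.1) holds. There are $c>0$ and $L_0$, depending only on $\kappa$ and $s$, such that for $L\ge L_0$*
$$n\ge(cL)^\ell\Big(1+\frac{\ln N}{\ln L}\Big),\qquad\text{and}\qquad n\ge(cL)^{2\ell}\ \text{ if }\kappa<4.$$

*Proof.* Let $R=\lfloor c_1L\rfloor$, where $c_1>0$ is chosen so that $\delta=(2c_1)^s\le1/8$, and also $4\delta<4-\kappa$ if $\kappa<4$. Divide $[0,1]^\ell$ into $R^\ell$ equal cubes $Q$ with centres $x_Q$, and put $\psi_Q(x)=(1-2R\|x-x_Q\|_\infty)_+$. Since $|\psi_Q(x)-\psi_Q(y)|\le(2R\|x-y\|_\infty)^s$, we have $|\psi_Q|_{\mathcal A^s}h^s\le\delta$.

The functions $\psi_Q(x_1,\dots,x_{\ell-1},x_j)$, for all $Q$ and $\ell\le j\le N$, are at mutual distance 1. Let $k=\lceil8(\kappa+1)\rceil$. Round their sample values down to multiples of $1/k$; this can be achieved by a continuous perturbation of size at most $1/k$. On the rounded data, the output is within $(\kappa+1)/k+\delta\le1/4$ of the original function. So the rounded data vectors are distinct.

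At least half of these vectors have at most $m=2n/R^\ell$ nonzero entries. There are at most $(ekn/m)^m$ such vectors. Hence $(ekR^\ell/2)^m\ge NR^\ell/4$, which gives the first bound.

Now let $\kappa<4$ and suppose that $n<R^{2\ell}$. Then there are cubes $Q,Q'$ such that $a=\psi_Q(x_1,\dots,x_\ell)$ and $b=\psi_{Q'}(x_{\ell+1},\dots,x_{2\ell})$ are not both positive at any sample point. The functions $f_\pm=2a-2b\pm4\min(a,b)$ give the same data and are at distance 8. Moreover,
$$f_+-(4a-1)=1-2|a-b|,\qquad f_--(1-4b)=2|a-b|-1,$$
so both satisfy (1.1) with $\epsilon=1$ and $|g|_{\mathcal A^s}h^s\le4\delta$. This forces $4\le\kappa+4\delta$, a contradiction. ∎

## 6 Notes and remarks

Taking $\epsilon=0$ and $K=6$ in Theorem 5.2 covers the exact case. For $v\ge v_0$ it gives the error $|g|_{\mathcal A^s}h^s$ from $C\ell^{22}n_0$ points, compared with $2(\ell+1)^2e^\ell v^\ell\ln N$ points in [15, Corollary 4.3].

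The gain in the number of points is asymptotic. The absolute constants, the exponent 22 and the threshold $v_0$ are large, and we have not tried to optimize them. The operation count in Theorem 5.2 excludes the construction of the base points, which is done once and is partly probabilistic.

Three questions remain open. First, for $4\le\kappa<6$ our upper bound contains the product of $\beta^\ell$ and $1+\ln N/\ln v$, while our lower bound contains only their maximum. We do not know which is correct for very large $N$. Second, the necessity of the factor $\beta^\ell$ is proved only for recovery on the lattice; Proposition 5.3 loses a factor $c^\ell$ and cannot detect it. Third, we do not know how small $v$ may be, in terms of $\ell$, before an absolute error constant ceases to be attainable with $\ell^{O(1)}n_0$ points.
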